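# The Price of Symmetry in Distributed Storage

Claude

*Autonomous unpublished manuscript*

*Abstract*—A data object is coded and stored on $n$ nodes, each of which a data collector reaches independently with a known probability. The most reliable allocation of a storage budget can be nonsymmetric, and is not known in general. We ask how much extra storage a simple allocation needs in order to be at least as reliable as the optimal one. When the access probabilities are equal, the worst-case factor for symmetric allocations is exactly $2$, and it is achieved by either minimal or maximal spreading. When the log-odds of the access probabilities lie in an interval of length $\Delta$, the worst-case factor is $\Delta+O(\ln\Delta)$ as $\Delta\to\infty$. Allowing a fixed number $d$ of share sizes lowers it to $\Theta(\Delta^{1/d})$. The dependence on $\Delta$ disappears when shares follow a truncated log-odds rule: for arbitrary access probabilities, either this explicit rule or replication is at least as reliable as the optimum while using at most $3.15$ times its budget. The factor tends to $1$ as the shares become small.

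## I. INTRODUCTION

Suppose that a data object of unit size is encoded, and that node $i\in\{1,\dots,n\}$ receives a share of size $x_i\ge0$. The shares may total at most $T$. Later, a data collector reaches node $i$ with probability $p_i$, independently of the other nodes. With an MDS code, recovery fails exactly when the accessed shares total less than $1$. The designer wishes to make this event as unlikely as possible.

Leong, Dimakis, and Ho [1] studied this problem for equal access probabilities. They concentrated on *symmetric* allocations, whose nonzero shares are all equal, and on two in particular: minimal spreading (replication) and maximal spreading (one MDS code over all nodes). Symmetric allocations can be suboptimal. For example, $\{1,\frac12,\frac12,\frac12\}$ beats all of them when $n=4$, $T=\frac52$, and the access probability exceeds $\frac12$ [2]. This raises the question of how much can be lost by using one.

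A difference of recovery probabilities is a weak measure of this loss, since it barely separates a failure probability of $10^{-6}$ from one of $10^{-12}$. We measure the loss in storage instead. We require the simple allocation to be *at least as reliable* as the optimal one, and ask by what factor its budget must grow.

**Our Contribution:** For equal access probabilities, we show that this factor is exactly $2$ in the worst case. The upper bound holds for every number of nodes, access probability, and budget, and uses only the two allocations singled out in [1]. For unequal probabilities, we find the worst-case factor to leading order in the spread of the log-odds, and we find its order of growth for every fixed number of share sizes. No fixed number of sizes keeps it bounded. In contrast, a closed-form rule based on log-odds, together with replication, is within a factor of $3.15$ on every instance. We do not identify the exact optimum, and for this last rule we only locate the best constant between $2$ and $3.15$.

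**Related Work:** In [1], [2], maximal spreading is shown to have a vanishing additive gap when $pT>1$ is fixed and $n\to\infty$. Ntranos et al. [3] considered unequal probabilities. They derived allocations from tail bounds, including one proportional to the log-odds, and gave conditions under which their failure probabilities tend to zero. Daskalakis et al. [4] gave an approximation scheme with additive error in the recovery probability. Whether a symmetric allocation is exactly optimal when nodes are unlimited, or when a subset of fixed size is accessed, is the subject of separate conjectures; see [2], [5]–[7]. We do not settle those here.

Our proofs use two earlier ideas. The first is the deletion argument from Ling's proof of Samuels' conjecture [8]; see also Han and Nie [9] and Liu [10, Lemma 2.3]. Lemma 1 below is a consequence of that argument, and we claim no novelty for it. The second is the Neyman–Pearson lemma, which underlies log-odds voting weights [11] and change-of-measure converses in channel coding [12]. We apply it against a reference access probability determined by the budget.

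Section II gives the definitions and the statements, and Section III gives the proofs.

## II. PROBLEM DEFINITION AND MAIN RESULTS

The following symbols are used throughout:

- $n$: number of storage nodes
- $\mathbf p$: access probabilities, ordered so that $1>p_1\ge\dots\ge p_n>0$
- $T$: storage budget, a real number with $1\le T\le n$
- $\ell(p)$: the log-odds $\ln\frac{p}{1-p}$

The *budget* of an allocation $\mathbf x$ is $\sum_i x_i$, and its failure probability is

$$F(\mathbf x;\mathbf p)\triangleq\mathbb P\Big[\sum_{i=1}^n x_iY_i<1\Big],$$

where the $Y_i$ are independent Bernoulli$(p_i)$ variables. We say that an allocation $\mathbf y$ *dominates budget* $T$ if

$$F(\mathbf y;\mathbf p)\le F(\mathbf x;\mathbf p)\quad\text{for every }\mathbf x\text{ with budget at most }T.$$

As in [1], $\bar{\mathbf x}(n,T,m)$ stores $T/m$ on each of $m$ nodes. Minimal spreading is $m=\lfloor T\rfloor$, and maximal spreading is $m=n$.

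The *spread* of $\mathbf p$ is $\ell(p_1)-\ell(p_n)$. Let $\rho_d(\Delta)$ be the infimum of the constants $c$ with the following property: for all $n$, all $T$, and all $\mathbf p$ of spread at most $\Delta$, budget $T$ is dominated by an allocation that has budget at most $cT$ and at most $d$ distinct nonzero share sizes. We call $\rho_1$ the *price of symmetry*.

Our first result determines this price in the model of [1]:

**Theorem 1.** *Suppose that all access probabilities are equal, and let $T'=\min(2T,n)$. Then $\bar{\mathbf x}(n,T',\lfloor T'\rfloor)$ or $\bar{\mathbf x}(n,T',n)$ dominates budget $T$. No constant smaller than $2$ suffices for all instances, even if every symmetric allocation is allowed. Thus $\rho_1(0)=2$.*

Now let the access probabilities be arbitrary. For $T>1$ and a scale $\theta>0$, define the *log-odds allocation* by

$$y_i\triangleq\min\left(1,\ \frac{\max\big(0,\ \ell(p_i)-\ell(1/T)\big)}{\theta}\right).\tag{1}$$

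It leaves node $i$ empty when $p_i\le1/T$. When all $p_i$ are equal and exceed $1/T$, it is maximal spreading.

**Theorem 2.** *Let $T>1$, and let $c>1$ and $0<s\le1$ satisfy $c-1-\ln c\ge s$. If the allocation (1) satisfies*

$$\sum_{i=1}^n\min(y_i,s)\ge cT,$$

*then it dominates budget $T$.*

The choice $c=1+\sqrt{2s}+s$ is always admissible, because $\ln c\le\sqrt{2s}$. The required overhead therefore vanishes with the share size. Taking $s=1$ gives a guarantee for every instance:

**Corollary 1.** *For all $n$, $\mathbf p$, and $T$, budget $T$ is dominated by an allocation of budget at most $3.15\,T$ that is either of the form (1) or replication on the most reliable nodes.*

For equal probabilities, we also obtain a version of [1, Theorem 1] that is uniform in $p$ and gives up no reliability:

**Corollary 2.** *Suppose that all access probabilities equal $p$ and that $n>2T$. If $p\le1/T$, then $\lceil T\rceil$ replicas dominate budget $T$. If $p>1/T$, then maximal spreading of the budget $T/\big(1-\sqrt{2T/n}\big)$ dominates budget $T$.*

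The remaining results show that unequal shares are necessary in Corollary 1:

**Theorem 3.** *As $\Delta\to\infty$, we have $|\rho_1(\Delta)-\Delta|\le4\ln\Delta+O(1)$.*

**Theorem 4.** *For every integer $d\ge1$ and every $\Delta\ge2d+3$,*

$$\frac{\Delta^{1/d}}{100(d+1)}\le\rho_d(\Delta)\le16\,(1+2\Delta)^{1/d}.$$

*The upper bound holds for every $\Delta\ge0$.*

## III. ANALYSIS

We first bound the failure probability of every allocation in a system whose nodes are unreliable. We then transfer this bound to the actual system.

**Lemma 1** (cf. [8]–[10])**.** *Let $0<t<1$ and $tT\le1$. If $\nu_i\le t$ for all $i$ and $\mathbf x$ has budget at most $T$, then $F(\mathbf x;\boldsymbol\nu)\ge(1-t)^T$.*

*Proof of Lemma 1:* By monotonicity, we may take $\nu_i=t$ for all $i$. Let $S=\sum_ix_iY_i$, and define

$$F=\mathbb P[S<1],\qquad M=\mathbb E[1-S\mid S<1],\qquad G=\mathbb E[S]-1+M.$$

Then $0<M\le1$, and $G=\mathbb E[S]-\mathbb E[S\mid S<1]\ge0$. We prove by induction on the number of nonempty nodes that

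$$\ln F\ge\frac{\ln(1-t)}{t}\cdot\frac GM.\tag{2}$$

Both sides vanish when all nodes are empty. Otherwise, the identity

$$\sum_ix_i\operatorname{Cov}(Y_i,S\mid S<1)=\operatorname{Var}(S\mid S<1)\ge0$$

shows that some nonempty node $i$ has a nonnegative conditional covariance. For this node, $\mathbb E[S\mid S<1,Y_i=0]\le\mathbb E[S\mid S<1]$. Empty node $i$, and use primes for the resulting quantities. By independence, $M'\ge M$. Also $F=(1-z)F'$ for some $z\in[0,t]$.

Writing $a_+=\max(a,0)$, we have

$$F'M'-FM=\mathbb E\big[(1-S')_+-(1-S)_+\big]\le tx_iF'.$$

Dividing by $F'$ gives $zM\le tx_i+M-M'=G-G'$. Hence $G/M\ge z+G'/M'$. Concavity gives $\ln(1-z)\ge\frac zt\ln(1-t)$, and adding the induction hypothesis proves (2).

Finally, $\mathbb E[S]\le tT\le1$ and $M\le1$ imply $G/M=1-(1-\mathbb E[S])/M\le tT$. ∎

For the transfer, let $0<\nu_i\le p_i$ and put

$$w_i=\ell(p_i)-\ell(\nu_i)\ge0,\qquad w(\mathbf r)=\sum_{i\in\mathbf r}w_i.$$

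The probabilities that the accessed set is exactly $\mathbf r$ in the two systems are related by

$$\mathbb P_{\mathbf p}[\mathbf r]=\kappa\,e^{w(\mathbf r)}\,\mathbb P_{\boldsymbol\nu}[\mathbf r],\qquad\kappa\triangleq\prod_{i=1}^n\frac{1-p_i}{1-\nu_i}.\tag{3}$$

The likelihood-ratio test between the two systems is thus a weighted threshold test, and so it is itself a storage allocation.

**Lemma 2.** *Let $0<t<1$, $tT\le1$, and $0<\nu_i\le\min(p_i,t)$. Let $y_i=\min(1,w_i/\theta)$, where $\theta>0$. If $F(\mathbf y;\boldsymbol\nu)\le(1-t)^T$, then $\mathbf y$ dominates budget $T$ under $\mathbf p$.*

*Proof of Lemma 2:* The allocation $\mathbf y$ fails on $\mathbf r$ exactly when $w(\mathbf r)<\theta$. Hence, for any $\mathbf x$ and $\mathbf r$,

$$\big(\mathbf I[\mathbf x\text{ fails on }\mathbf r]-\mathbf I[\mathbf y\text{ fails on }\mathbf r]\big)\big(e^{w(\mathbf r)}-e^\theta\big)\ge0.$$

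Multiplying by $\kappa\,\mathbb P_{\boldsymbol\nu}[\mathbf r]$, summing over $\mathbf r$, and using (3), we obtain

$$F(\mathbf x;\mathbf p)-F(\mathbf y;\mathbf p)\ge\kappa e^\theta\big(F(\mathbf x;\boldsymbol\nu)-F(\mathbf y;\boldsymbol\nu)\big).$$

By Lemma 1, the right side is nonnegative when $\mathbf x$ has budget at most $T$. ∎

The next lemma handles systems with few reliable nodes:

**Lemma 3.** *Let $h$ be the number of nodes with $p_i>1/T$, and let $m=\max(h,\lceil T\rceil)$. Then replication on nodes $1,\dots,m$ dominates budget $T$.*

*Proof of Lemma 3:* The case $m=n$ is trivial. Otherwise, let $t=p_{m+1}\le1/T$ and $\nu_i=\min(p_i,t)$. By (3) and Lemma 1, every $\mathbf x$ of budget at most $T$ satisfies

$$F(\mathbf x;\mathbf p)\ge\kappa(1-t)^T=(1-t)^{T-m}\prod_{i=1}^m(1-p_i)\ge\prod_{i=1}^m(1-p_i).\qquad∎$$

We prove Theorem 2 first, because Theorem 1 uses it.

*Proof of Theorem 2:* Let $t=1/T$, $q=1-t$, and $\nu_i=\min(p_i,t)$. Then (1) is the allocation of Lemma 2, and every nonempty node has $\nu_i=t$. It suffices to show that $F(\mathbf y;\boldsymbol\nu)\le q^T$.

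Put $a_i=\min(y_i,s)/s\in[0,1]$. Failure implies $\sum_ia_iY_i<1/s$. For $0<z\le1$, Jensen's inequality gives $\mathbb E_{\boldsymbol\nu}[z^{a_iY_i}]\le(q+tz)^{a_i}$. Since $\sum_ia_i\ge cT/s$, Markov's inequality yields

$$F(\mathbf y;\boldsymbol\nu)\le\left(\frac{(q+tz)^{cT}}{z}\right)^{1/s}.\tag{4}$$

Let $L=-\ln q$ and $z(u)=(e^{uL}-1)/(e^L-1)$ for $0<u\le1$. Then $q+tz(u)=q^{1-u}$, and

$$\frac{d\ln z(u)}{d\ln u}=\frac{uL}{1-e^{-uL}}\le\frac{L}{1-e^{-L}}=TL.$$

Integrating from $u=1/c$ to $u=1$ gives $1/z(1/c)\le q^{-T\ln c}$. Substituting $z=z(1/c)$ in (4), we conclude that

$$F(\mathbf y;\boldsymbol\nu)\le q^{T(c-1-\ln c)/s}\le q^T.\qquad∎$$

*Proof of Corollary 1:* Let $h$ be as in Lemma 3. If $h\le3.15\,T$, that lemma applies, since $\lceil T\rceil\le2T$. Otherwise $T>1$, and the budget of (1) decreases continuously from $h$ to $0$ as $\theta$ increases. Choose $\theta$ so that it equals $3.15\,T$. Theorem 2 applies with $s=1$, because $2.15-\ln3.15>1$. ∎

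*Proof of Corollary 2:* The first assertion is Lemma 3. For the second, let $c=1/\big(1-\sqrt{2T/n}\big)$ and $s=cT/n$. If $s\ge1$, every node holds a full copy and there is nothing to prove. Otherwise, Theorem 2 applies, because $\ln c\le\frac12(c-1/c)$ gives $c-1-\ln c\ge\frac c2(1-1/c)^2=s$. ∎

*Proof of Theorem 1:* Let $p$ be the common access probability, and let $\omega=p/(1-p)$. If $n\le2T$, we can store a full copy on every node. Assume therefore that $n>2T$, and let $j=\lceil n/(2T)\rceil-1\ge1$. Maximal spreading of the budget $2T$ fails exactly when at most $j$ nodes are accessed.

*Case $j\ge2$.* If $p\le1/T$, minimal spreading dominates by Lemma 3, since $\lceil T\rceil\le\lfloor2T\rfloor$. Suppose that $p>t\triangleq1/T$. If $j\ge4$, each share under maximal spreading is $s=2T/n<\frac14<1-\ln2$, and Theorem 2 applies with $c=2$.

For $j\in\{2,3\}$, we check the hypothesis of Lemma 2 directly, with $\nu_i=t$. Let $\lambda=nt>2j$. The power series of the logarithm gives

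$$-(n-T-r)\ln(1-t)=\lambda-1+\sum_{i\ge1}t^i\left(\frac{\lambda-1}{i+1}-\frac ri\right).$$

For $r<j$, all coefficients in the sum are nonnegative. For $r=j$, the first is at least $-\frac12$ and the others are nonnegative. Hence

$$(1-t)^{-T}\sum_{r=0}^j\binom nrt^r(1-t)^{n-r}\le e^{1-\lambda}\left(\sum_{r<j}\frac{\lambda^r}{r!}+\sqrt e\,\frac{\lambda^j}{j!}\right).$$

The right side decreases for $\lambda\ge j$. At $\lambda=2j$, it equals $e^{-3}(5+8\sqrt e)<0.91$ for $j=2$, and $e^{-5}(25+36\sqrt e)<0.57$ for $j=3$. Lemma 2 therefore applies.

*Case $j=1$.* Let $m=\lfloor2T\rfloor$ and $u=n-m\ge1$. Divide all failure probabilities by $(1-p)^n$. Those of maximal and minimal spreading become $1+n\omega$ and $(1+\omega)^u$, respectively.

Suppose that $\mathbf x$ has budget at most $T$, has $f$ nodes with $x_i\ge1$, and fails on $g$ pairs of nodes. Its normalized failure probability is at least

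$$1+(n-f)\omega+g\omega^2.\tag{5}$$

If $g\omega\ge f$, this is at least $1+n\omega$. Assume that $g\omega<f$, so that $f\ge1$. Let $v=f+u-1\ge u$. Since $2f\le m$, we have $n-f\ge v+1$.

A uniformly random pair from the other $n-f$ nodes holds, on average, at most

$$\frac{2(T-f)}{n-f}<\frac{m+1-2f}{n-f}=1-\frac v{n-f}.$$

By Markov's inequality, $g\ge v(n-f-1)/2\ge v^2/2$. Consequently,

$$\binom u2\le g\qquad\text{and}\qquad(u-1)\omega\le\frac{2f(u-1)}{v^2}\le\frac12.$$

In particular, $(1+\omega)^{u-1}\le\sqrt e<2$. Taylor's theorem now gives

$$(1+\omega)^u\le1+u\omega+2g\omega^2\le1+(u+f)\omega+g\omega^2.$$

This is at most (5), because $u+f\le n-f$. Every $\mathbf x$ is thus matched by one of the two candidates, and the better candidate dominates budget $T$.

*Sharpness.* Take $n\ge4$, $\omega>n$, and $\mathbf x=\{1,\frac12,\dots,\frac12\}$. Its budget is $(n+1)/2$, and its normalized failure probability is $1+(n-1)\omega$. A symmetric allocation with shares below $1$ has normalized failure probability at least $1+n\omega$. For one with at most $n-2$ nonempty nodes, the value is at least $(1+\omega)^2$. Both exceed $1+(n-1)\omega$. Matching $\mathbf x$ therefore requires a budget of at least $n-1$, and the ratio $2(n-1)/(n+1)$ tends to $2$. ∎

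We now turn to allocations with few share sizes in systems with unequal access probabilities.

*Proof of Theorem 3:* Throughout, $\Delta$ is sufficiently large.

*Upper bound.* Define

$$\Gamma=\Delta+4\ln\Delta,\qquad t=\frac{1-1/\Delta}{T},\qquad H=\{i:p_i>t\},\qquad\lambda=|H|\,t.$$

We show that a symmetric allocation of budget at most $\Gamma/t=(\Delta+4\ln\Delta+O(1))\,T$ dominates budget $T$. If $\lambda<\Gamma$, Lemma 3 provides one. Otherwise, let $v=\lambda/\Gamma\ge1$, and let $\mathbf y$ store $1/(\lfloor v\rfloor+1)$ on each node of $H$. Its budget is less than $\Gamma/t$.

Let $\omega$ be the smallest odds $p_i/(1-p_i)$ in $H$, and put

$$Q=\prod_{i\in H}(1-p_i),\qquad a_j=\binom{|H|}{j}\omega^j,\qquad r=\lfloor\lambda\rfloor.$$

Let $\mathbf x$ have budget at most $T$. Suppose that a uniformly random $r$-subset of $H$ is accessed, while nodes outside $H$ are accessed as usual. Each node is then accessed with probability at most $t$, so $\mathbf x$ fails with probability at least $1-tT=1/\Delta$. In the actual system, each $r$-subset of $H$ is the accessed part of $H$ with probability at least $Q\omega^r$. Also, all odds in $H$ are at most $\omega e^\Delta$. Hence

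$$F(\mathbf x;\mathbf p)\ge\frac{Qa_r}{\Delta},\qquad F(\mathbf y;\mathbf p)\le Q\sum_{0\le j\le v}a_je^{j\Delta}.\tag{6}$$

Since $\omega\ge t/(1-t)$, we have $a_{j+1}/a_j\ge\lambda/(j+1)$ for $j<r$. Therefore

$$\frac{a_j}{a_r}\le\frac{\lambda^j/j!}{\lambda^r/r!}\qquad(j\le r).$$

A Poisson$(\lambda)$ variable has a mode at $r$ and puts at least half its mass on $[0,2\lambda)$. Thus $\lambda^r/r!\ge e^\lambda/(6\lambda)$. With $z=e^{-\Delta}/\Gamma$, we also have

$$\sum_{0\le j\le v}\frac{(\lambda e^\Delta)^j}{j!}\le z^{-v}\exp\big(z\lambda e^\Delta\big)=e^{v(\Delta+\ln\Gamma+1)}.$$

Substituting these estimates in (6) and using $\ln v\le v-1$, we obtain

$$\begin{aligned}\ln\frac{F(\mathbf y;\mathbf p)}{F(\mathbf x;\mathbf p)}&\le\ln(6\Delta\Gamma)+\ln v+v(\Delta+\ln\Gamma+1-\Gamma)\\&\le v\big(\ln(6e\Delta\Gamma^2)-4\ln\Delta\big)\le0.\end{aligned}$$

*Lower bound.* Let $b=\Delta^3$ and $k=\lfloor b-2\Delta^2\rfloor$, and let $\omega>0$ be sufficiently small in terms of $\Delta$. Take $n_1=\lfloor1/(\Delta\omega)\rfloor$ *strong* nodes with odds $\omega e^\Delta$, and $n_0=\lfloor b/\omega\rfloor$ *weak* nodes with odds $\omega$. Let $\mathbf x$ store $1$ on each strong node and $1/k$ on each weak node. Its budget $T$ satisfies

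$$\omega T\le\frac1\Delta+\frac bk=1+O(1/\Delta).$$

As $\omega\to0$, the number of accessed weak nodes converges in distribution to a Poisson$(b)$ variable. By the Chernoff bound, that variable is below $k$ with probability at most $e^{-2\Delta}$. Hence

$$F(\mathbf x;\mathbf p)\le Qe^{-\Delta},\qquad\text{where now }Q=(1+\omega e^\Delta)^{-n_1}.$$

Let $\mathbf y$ be a symmetric allocation that is at least as reliable as $\mathbf x$. Suppose that recovery requires $K+1$ of its nonempty nodes, and that it uses $m$ weak nodes. Its budget is at least $m/(K+1)$.

For any integer $0\le j\le\min(K,b)$, it fails if exactly $j$ strong nodes and none of its weak nodes are accessed. Put $\gamma=\Delta-\ln(2\Delta^4)$. Using $\binom{n_1}{j}\ge(n_1/b)^j$ and $n_1\omega\ge1/(2\Delta)$, we get

$$F(\mathbf y;\mathbf p)\ge Q\binom{n_1}{j}(\omega e^\Delta)^j(1+\omega)^{-m}\ge Qe^{j\gamma-m\omega}.$$

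Therefore $m\omega\ge\Delta+j\gamma$. Since $m\omega\le b$ and $\gamma\ge1$, this is impossible for $j=\lfloor b\rfloor$. So $K<\lfloor b\rfloor$, and taking $j=K$ gives $m\omega\ge(K+1)\gamma$. The budget of $\mathbf y$ is thus at least $\gamma/\omega\ge(\Delta-4\ln\Delta-O(1))\,T$. ∎

*Proof of Theorem 4:*

*Upper bound.* Let $t=1/(2T)$ and $H=\{i:p_i>t\}$. If $|H|\le16T$, use Lemma 3. Otherwise, set $\nu_i=t/2$ on $H$ and $\nu_i=p_i$ elsewhere. Choose $\theta$ so that the allocation $\mathbf y$ of Lemma 2 has budget $16T$.

Under $\boldsymbol\nu$, the amount of data accessed has mean $4$ and variance at most $4$. By Chebyshev's inequality,

$$F(\mathbf y;\boldsymbol\nu)\le\tfrac49<\tfrac12\le(1-t)^T,$$

so $\mathbf y$ dominates budget $T$.

On $H$, the $w_i$ are at least $\ln2>\frac12$ and differ by at most $\Delta$. The nonzero shares therefore lie in $[y_*,(1+2\Delta)y_*]$, where $y_*$ is the smallest of them. Round each one up to the nearest of the $d$ values $y_*(1+2\Delta)^{j/d}$, $1\le j\le d$. This preserves domination and multiplies the budget by at most $(1+2\Delta)^{1/d}$.

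*Lower bound.* Let $a=2d+3$ and $D=(\Delta/a)^{1/d}\ge1$. For $0\le j\le d$, put $b_j=aD^j\le\Delta$. Create a class of $n_j=\lceil10\Delta/b_j\rceil\le20\Delta/b_j$ nodes with odds $e^{b_j}/10$. The spread is less than $\Delta$, and the total number of nodes is $n<10\Delta$.

Let $\mathbf x$ store $b_j/\Delta$ on each node of class $j$. Its budget is at most $20(d+1)$. Divide all probabilities by $\prod_i(1-p_i)$, so that an accessed set has weight equal to the product of its odds. A set $\mathbf r$ on which $\mathbf x$ fails has weight less than $10^{-|\mathbf r|}e^\Delta$. The normalized failure probability of $\mathbf x$ is therefore at most $(1.1)^ne^\Delta\le e^{2\Delta}$.

Let $\mathbf y$ be at least as reliable as $\mathbf x$. Let $\mu_j$ be its $\lceil n_j/2\rceil$-th smallest share in class $j$, and let

$$K_j=\lceil4\Delta/b_j\rceil\le5\Delta/b_j\le n_j/2.$$

If $K_j\mu_j<1$, then $\mathbf y$ fails on some set of $K_j$ nodes of class $j$. Since $b_j\ge5$, this set alone has weight

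$$\big(e^{b_j}/10\big)^{K_j}>e^{b_jK_j/2}\ge e^{2\Delta},$$

which is a contradiction. Hence $\mu_j\ge b_j/(5\Delta)>0$ for all $d+1$ classes.

If $\mathbf y$ has at most $d$ nonzero share sizes, then $\mu_i=\mu_j$ for some $i<j$. Its budget is then at least

$$\frac{n_i}{2}\,\mu_j\ge\frac{b_j}{b_i}\ge D\ge\frac{\Delta^{1/d}}{5}.$$

Dividing by $20(d+1)$ gives the stated bound. ∎
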